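# A SHORT PROOF OF SAMPLING INVARIANCE FOR SEMIPARAMETRIC ASSOCIATION MODELS

Claude

*Autonomous unpublished manuscript*

Osius showed that the odds ratio parameter $\theta$ of an association model for $(X,Y)$ may be analyzed with the likelihood of $Y$ given $X$ even when the sample is drawn conditionally on $Y$. We prove this theorem in full generality from one orthogonality relation: the influence function for $\theta$ is orthogonal to the intercept scores, and therefore has mean zero in every subsample. The proof needs neither a calculation of the sandwich covariance matrix nor semiparametric efficiency theory. A single bound on the observed information gives the supporting consistency results, with second moments sufficing in log-bilinear models. An example shows that in nonlinear models the global maximizer need not be consistent.

**1. Introduction and outline.** A cohort study observes a response $Y$ at chosen values of a covariate $X$, and a case-control study observes $X$ at chosen values of $Y$. Prentice and Pyke [11] proved that logistic regression slopes and their standard errors may be computed from case-control data with the formulas for a cohort. Scott and Wild [12] treated multiplicative intercept models. Osius [10] extended the result to arbitrary random elements whose joint density $p$ satisfies

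$$
\log\frac{p(x,y)\,p(x^\circ,y^\circ)}{p(x,y^\circ)\,p(x^\circ,y)}=\psi_\theta(x,y) \tag{1.1}
$$

for reference values $x^\circ,y^\circ$ and a given family $\psi_\theta$. One samples $X$ given $Y$, but fits $\lambda=(\theta,\gamma)$ with the log-likelihood $\ell$ of $Y$ given $X$, where $\gamma$ is a vector of intercepts. The main result of [10], Theorem 5 with its corollary, says that $\hat\theta$ is asymptotically normal and that the $\theta\theta$-block of the inverse observed information still estimates its covariance matrix.

The difficulty is that $\ell$ is not the log-likelihood of the sample, so a Taylor expansion yields only a sandwich covariance matrix. Two ways of resolving this are known to us.

The first expresses the covariance of the score through the blocks of the information matrix and checks that the discrepancy cancels for $\theta$. This is the method of [11] and of Theorem 3 in [10]. Related calculations appear in Carroll, Wang and Wang [3] and Chen and Liu [4], and further matrix representations in Franke and Osius [7].

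The second, used for binary $Y$ by Breslow, Robins and Wellner [2] and Ma [8], treats $Y$ as random. It finds the efficient score by projecting out an infinite-dimensional nuisance tangent space, and then transfers the conclusion to fixed subsample sizes. Ma points out that the transfer works for estimating functions with mean zero among both cases and controls.

We aim at the same centering property but obtain it directly. Under the distribution $P^*$ of the pooled sample, the influence function $\phi_\theta$ is orthogonal to functions of $X$. It is also orthogonal to the nuisance scores, a classical fact (cf. Neyman [9]). The score of the $k$th intercept is $1\{Y=y_k\}$ minus a function of $X$. Hence $\phi_\theta$ is orthogonal to $1\{Y=y_k\}$, and fixing the subsample sizes removes none of its variance.

Section 2 states this observation as Theorem 1. Section 3 supplies a consistent estimate and corrects the consistency theorem of [10] for nonlinear models. Section 4 contains the main result, Theorem 3, whose complete proof consists of Appendices A.1 and A.3. No result of [10] is used.

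**2. Conditional likelihood.** Let $(X,Y)$ have a positive density with respect to a product of $\sigma$-finite measures, and let (1.1) hold with true parameter $\theta^\circ\in\mathbb R^S$. Every $\psi_\theta$ is measurable and vanishes if $x=x^\circ$ or $y=y^\circ$. Fix distinct values $y_0=y^\circ,y_1,\dots,y_K$. For each $k$ we observe the first $n_k$ terms of an i.i.d. sequence $X_{k1},X_{k2},\dots$ with the conditional density $p(x\mid y_k)$, the $K+1$ sequences being independent. The total size $n$ tends to infinity with fixed proportions $r_k=n_k/n>0$.

For $\lambda=(\theta,\gamma_1,\dots,\gamma_K)$ and $\gamma_0=0$ put

$$
q_\lambda(x,y_k)=\frac{\exp[\gamma_k+\psi_\theta(x,y_k)]}{\sum_{l=0}^K\exp[\gamma_l+\psi_\theta(x,y_l)]},
\qquad \eta_\lambda=\log q_\lambda. \tag{2.1}
$$

Write $E_nf=n^{-1}\sum_{k,i}f(X_{ki},y_k)$ for sample averages. The log-likelihood of $Y$ given $X$ and its observed information are

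$$
\ell(\lambda)=nE_n\eta_\lambda,\qquad J(\lambda)=-D^2\ell(\lambda).
$$

Here $D$ and $D^2$ denote the gradient (a column) and the Hessian with respect to the parameter. Matrices carry the operator norm, and $\mathbb I$ is the identity matrix.

Let $P^*$ be the distribution under which $Y=y_k$ has probability $r_k$ and $X$ then has density $p(x\mid y_k)$. By (1.1) there are constants $\gamma_k^\circ$ with

$$
\frac{r_k\,p(x\mid y_k)}{r_0\,p(x\mid y_0)}=\exp[\gamma_k^\circ+\psi_{\theta^\circ}(x,y_k)].
$$

With $\lambda^\circ=(\theta^\circ,\gamma^\circ)$, Bayes' formula therefore gives

$$
P^*(Y=y_k\mid X)=q_{\lambda^\circ}(X,y_k). \tag{2.2}
$$

The strong law and the central limit theorem, applied within each subsample, give for $P^*$-integrable, respectively square integrable, $f$

$$
E_nf\longrightarrow E^*f\quad\text{almost surely}, \tag{2.3}
$$

$$
\sqrt n\,(E_nf-E^*f)\xrightarrow{\ \mathcal L\ }N\bigl(0,\;E^*\operatorname{Cov}^*(f\mid Y)\bigr). \tag{2.4}
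$$

The score, the information and the covariance of the score per observation are

$$
s=D\eta_{\lambda^\circ},\qquad
\bar I=-E^*D^2\eta_{\lambda^\circ},\qquad
\bar\Sigma=E^*\operatorname{Cov}^*(s\mid Y).
$$

Two conditions are in force throughout.

CONDITION (D). Each $\psi_\theta(x,y_k)$ is twice continuously differentiable in $\theta$.

CONDITION (I). The matrices $\bar I$ and $\bar\Sigma$ exist, and $\bar I$ is positive definite.

Both follow from the standing assumptions of [10], which ask for three derivatives and for nonsingularity at every $\lambda$ (see the remark in Appendix A.1). The key step, proved in Appendix A.1, is the following.

THEOREM 1 (Centering). *The function $\phi=\bar I^{-1}s$, with components $\phi_\theta$ and $\phi_\gamma$, satisfies*

(a) $E^*(\phi\mid X)=0$ *and* $E^*(\phi\phi^T)=\bar I^{-1}$,

(b) $E^*(\phi_\theta\mid Y)=0$.

*Log-bilinear association*: Here $\psi_\theta(x,y)=h_X(x)^T\theta\,h_Y(y)$ with a parameter matrix $\theta$. As in [10], we assume for this model that $E^*\|h_X(X)\|^2<\infty$, that $h_X(X)$ is not concentrated on an affine hyperplane, and that the vectors $h_Y(y_k)$ span their ambient space. Conditions (D) and (I) then hold (Appendix A.1).

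**3. Consistency.** To construct a consistent estimate we use one moment condition. It concerns

$$
H_\theta(x)=\sum_{k=0}^K\bigl(\|D\psi_\theta(x,y_k)\|^2+\|D^2\psi_\theta(x,y_k)\|\bigr).
$$

CONDITION (M). $E^*\sup_{\theta\in B}H_\theta(X)<\infty$ for some ball $B$ around $\theta^\circ$.

This is weaker than Condition (MC), which [10] uses to pass from consistency to normality. That condition requires local bounds with third moments for the first derivatives, second moments for the second, and first moments for the third. In Appendix A.2 we obtain the next result by a classical local argument; compare Foutz [6] and Fahrmeir and Kaufmann [5].

THEOREM 2 (Consistency). *Under Condition (M) there is a closed ball $\Lambda$ around $\lambda^\circ$ for which the following statements hold almost surely.*

(a) *For all large $n$, the function $\ell$ has a unique maximizer $\hat\lambda$ on $\Lambda$, and this is the only zero of $D\ell$ in $\Lambda$.*

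(b) $\hat\lambda\to\lambda^\circ$.

(c) *If $\ell$ is concave, then (a) also holds with $\mathbb R^{S+K}$ in place of $\Lambda$, with the same $\hat\lambda$.*

Theorem 4 of [10] asserts the global conclusion without assuming concavity. Its proof derives concavity from the information identity, which is available only at the true parameter. The conclusion itself can fail.

EXAMPLE. Let $X\in\{0,1,2\}$ and $Y\in\{0,1\}$ be independent and uniform, with $x^\circ=y^\circ=0$ and $n_0=n_1$. Put

$$
\psi_\theta(1,1)=\frac{\theta}{1+\theta^4},\qquad
\psi_\theta(2,1)=\frac{\theta^3}{1+\theta^4},
$$

so that $\theta^\circ=0$. Conditions (OR2), (R1), (R2″), (C2), (C3) and (MC) of [10] hold. Yet the probability that $\ell$ has a unique global maximizer, and that this maximizer has $|\hat\theta|<1$, is at most $1/2+o(1)$ (Appendix A.5).

The main theorem of [10] is unaffected, since it takes consistency as a hypothesis.

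*Log-bilinear association*: Condition (M) follows from the second moment of $h_X(X)$, and $\ell$ is concave by (A.3) below. Thus Theorem 2 gives all of Theorem 4 in [10] for these models.

**4. Asymptotic normality.** Now let $\hat\lambda=(\hat\theta,\hat\gamma)$ be any sequence of estimates. Condition (M) is no longer assumed. The following four conditions are those of [10].

CONDITION (N1). $D\ell(\hat\lambda)=o_P(\sqrt n)$.

CONDITION (N2). $\hat\lambda\to\lambda^\circ$ in probability.

CONDITION (N3). $A_n:=n^{-1}\int_0^1J(\lambda^\circ+t[\hat\lambda-\lambda^\circ])\,dt\to\bar I$ in probability.

CONDITION (N4). $n^{-1}J(\hat\lambda)\to\bar I$ in probability.

We write $A^-$ for the Moore–Penrose inverse and $A^{1/2}$ for the symmetric square root. The latter may be defined arbitrarily when $A$ is not positive semidefinite.

THEOREM 3 (Normality; Osius [10]). *Conditions (N1)–(N3) imply*

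(a) $\sqrt n\,(\hat\lambda-\lambda^\circ)\xrightarrow{\ \mathcal L\ }N(0,\bar I^{-1}\bar\Sigma\,\bar I^{-1})$,

(b) $\sqrt n\,(\hat\theta-\theta^\circ)\xrightarrow{\ \mathcal L\ }N(0,[\bar I^{-1}]_{\theta\theta})$.

*Together with Condition (N4) they imply*

(c) $\bigl([J(\hat\lambda)^-]_{\theta\theta}^{1/2}\bigr)^-(\hat\theta-\theta^\circ)\xrightarrow{\ \mathcal L\ }N(0,\mathbb I)$.

The proof is in Appendix A.3. The conditions can be checked with the next result, which strengthens Theorem 6 of [10] and is proved in Appendix A.4.

THEOREM 4. *Conditions (M) and (N2) imply (N3) and (N4). In particular, under Condition (M) all conclusions of Theorem 3 hold for the estimate of Theorem 2.*

The functions $\ell$ and $J$ are exactly those one would use had the same data been sampled conditionally on $X$. Hence the tests and confidence regions obtained from (c) are the same under both schemes, which is the asserted invariance.

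The maximizing $\hat\theta$ is also the same whichever conditional likelihood is used, as the familiar Poisson device [1] shows. Let $m_{jk}$ be the frequency of $(x_j,y_k)$, where $x_j$ runs through the observed values. Consider $\sum_{j,k}(m_{jk}\log\mu_{jk}-\mu_{jk})$ with $\log\mu_{jk}=\beta_j+\gamma_k+\psi_\theta(x_j,y_k)$ and all $\beta_j,\gamma_k$ free. Up to constants, maximizing over $\beta$ leaves $\ell$, and maximizing over $\gamma$ leaves the log-likelihood of $X$ given $Y$ on the observed support.

*Log-bilinear association*: Theorem 3 applies to the global maximizer of $\ell$ under the assumptions of Section 2 alone. The third moment of $h_X(X)$ required in [10] is unnecessary.

**5. Discussion.** By Theorem 1, $\phi_\theta$ has conditional mean zero given either variable. Consequently

$$
E^*\operatorname{Cov}^*(\phi_\theta\mid Y)=\operatorname{Cov}^*(\phi_\theta)=E^*\operatorname{Cov}^*(\phi_\theta\mid X),
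$$

so it does not matter which margin the design fixes. The only structural feature of the model used here is a free intercept for each subsample beyond the first.

Our relation (A.2) below is equivalent to an intermediate formula, (A.8), of [10]. There it is the starting point for three block identities involving an auxiliary matrix $W$. The simplification comes from multiplying the score by $\bar I^{-1}$ before taking any covariance. The relation then says that the subsample means vanish, and no correction term remains to be found or cancelled.

The matrix identity of [10, 11] can be recovered as a by-product. Applied to $\phi_\gamma$, the argument of (A.2) gives

$$
E^*(\phi_{\gamma_k}\mid Y)=\frac{1\{Y=y_k\}}{r_k}-\frac{1\{Y=y_0\}}{r_0}.
$$

Hence $\bar I^{-1}-\bar I^{-1}\bar\Sigma\,\bar I^{-1}=\operatorname{Cov}^*(E^*(\phi\mid Y))$ vanishes outside its $\gamma\gamma$-block, whose entries are $1\{k=l\}/r_k+1/r_0$. This is Theorem 3(a) of [10].

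## APPENDIX: PROOFS

**A.1. Proof of Theorem 1 (centering).** Differentiate the finite sum $\sum_k\exp\eta_\lambda(x,y_k)=1$ once and twice at $\lambda^\circ$. By (2.2) the results read

$$
E^*(s\mid X)=0,\qquad E^*(D^2\eta_{\lambda^\circ}+ss^T\mid X)=0. \tag{A.1}
$$

Thus $\bar I=E^*(ss^T)$. This gives (a), and also $E^*(\phi s^T)=\mathbb I$, so that $\phi_\theta$ is orthogonal to each $s_{\gamma_k}$. By (2.1), $s_{\gamma_k}=1\{Y=y_k\}-q_{\lambda^\circ}(X,y_k)$. The last term is a bounded function of $X$ and is orthogonal to $\phi_\theta$ by (a). Hence

$$
0=E^*(\phi_\theta\,s_{\gamma_k})=E^*(\phi_\theta\,1\{Y=y_k\}),\qquad k=1,\dots,K. \tag{A.2}
$$

Since $E^*\phi_\theta=0$, the last expectation also vanishes for $k=0$. This proves (b). □

REMARK ON CONDITION (I). Nonsingularity is formulated in three ways in [10], and each implies ours. Condition (R2′) concerns $\bar I$ itself. Condition (R2) makes $\bar\Sigma$ positive definite, and $\bar I=E^*(ss^T)\ge\bar\Sigma$ by (A.1).

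Condition (R2″) says, at $\theta^\circ$, that only $t_\theta=0$ makes every $t_\theta^TD\psi_{\theta^\circ}(X,y_k)$ almost surely constant. If $t^T\bar It=0$, then $t^Ts(X,y_k)=0$ almost surely for all $k$, because $q_{\lambda^\circ}>0$. Subtracting the equation for $k=0$ gives $t_\theta^TD\psi_{\theta^\circ}(X,y_k)+t_{\gamma_k}=0$, so (R2″) forces $t=0$.

We allow $\bar\Sigma$ to be singular because this happens whenever $X$ and $Y$ are independent: $s_\gamma$ is then a function of $Y$. For the same reason (R2) cannot hold literally at $\theta=0$, and the example uses the form (R2″).

In the log-bilinear model, the second moment of $h_X(X)$ ensures that $\bar I$ and $\bar\Sigma$ exist. If every $h_X(X)^TT\,h_Y(y_k)$ is almost surely constant, then every $T\,h_Y(y_k)$ is zero and hence $T=0$. So (R2″) holds.

**A.2. Proof of Theorem 2 (consistency).** With $a_l=\gamma_l+\psi_\theta(x,y_l)$ we have

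$$
D^2\eta_\lambda(x,y_k)=D^2a_k-\sum_lq_\lambda(x,y_l)\,D^2a_l-C, \tag{A.3}
$$

where $C$ is the covariance matrix of the vectors $Da_l$ under the weights $q_\lambda(x,y_l)$. Since $\|C\|\le\max_l\|Da_l\|^2$, it follows that $\|D^2\eta_\lambda\|\le1+2H_\theta$.

Let $\Lambda_\varepsilon$ be the closed ball of radius $\varepsilon$ around $\lambda^\circ$, and put $w_\varepsilon=\sup_{\lambda\in\Lambda_\varepsilon}\|D^2\eta_\lambda-D^2\eta_{\lambda^\circ}\|$. By Conditions (D) and (M) and dominated convergence, $E^*w_\varepsilon\to0$ as $\varepsilon\to0$. For each small $\varepsilon$, (2.3) gives almost surely

$$
\sup_{\lambda\in\Lambda_\varepsilon}\|n^{-1}J(\lambda)-\bar I\|
\le E_nw_\varepsilon+\|n^{-1}J(\lambda^\circ)-\bar I\|
\longrightarrow E^*w_\varepsilon. \tag{A.4}
$$

Let $2c$ be the least eigenvalue of $\bar I$, and choose $\Lambda=\Lambda_\varepsilon$ with $E^*w_\varepsilon<c$. Almost surely, for large $n$, we have $J\ge nc\,\mathbb I$ on $\Lambda$. Then $\ell$ is strictly concave on $\Lambda$ and has a unique maximizer $\hat\lambda$ there. Taylor's formula yields

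$$
0\le n^{-1}[\ell(\hat\lambda)-\ell(\lambda^\circ)]
\le\|E_ns\|\,\|\hat\lambda-\lambda^\circ\|-\tfrac c2\|\hat\lambda-\lambda^\circ\|^2.
$$

Hence $\|\hat\lambda-\lambda^\circ\|\le2\|E_ns\|/c\to0$ by (2.3) and (A.1). In particular $\hat\lambda$ is eventually an interior point and a zero of $D\ell$, the only one in $\Lambda$ by strict concavity. This proves (a) and (b).

If $\ell$ is concave, the zeros of $D\ell$ are its global maximizers and form a convex set. This set has $\hat\lambda$ as an isolated point, so it contains no other point. This proves (c). □

**A.3. Proof of Theorem 3 (normality).** Integrating $D^2\ell$ along the segment from $\lambda^\circ$ to $\hat\lambda$ and using (N1) gives

$$
A_n\sqrt n\,(\hat\lambda-\lambda^\circ)=\sqrt n\,E_ns+o_P(1).
$$

The right side is $O_P(1)$ by (2.4), since $E^*s=0$. By (N3), $A_n$ converges in probability to the invertible matrix $\bar I$. Therefore

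$$
\sqrt n\,(\hat\lambda-\lambda^\circ)=\sqrt n\,E_n\phi+o_P(1).
$$

Now (2.4) with $f=\phi$ proves (a). With $f=\phi_\theta$ it proves (b), because Theorem 1 gives

$$
E^*\operatorname{Cov}^*(\phi_\theta\mid Y)=E^*(\phi_\theta\phi_\theta^T)=[\bar I^{-1}]_{\theta\theta}.
$$

Under (N4), $J(\hat\lambda)$ is positive definite with probability tending to one, and $n[J(\hat\lambda)^-]_{\theta\theta}$ converges in probability to the positive definite matrix $[\bar I^{-1}]_{\theta\theta}$. So (c) follows from (b) by Slutsky's theorem. □

**A.4. Proof of Theorem 4.** Given $\delta>0$, choose $\varepsilon$ with $E^*w_\varepsilon<\delta$. By (N2) and (A.4), with probability tending to one we have $\hat\lambda\in\Lambda_\varepsilon$ and $\|n^{-1}J-\bar I\|<\delta$ throughout $\Lambda_\varepsilon$. On this event both $A_n$ and $n^{-1}J(\hat\lambda)$ are within $\delta$ of $\bar I$, which proves (N3) and (N4). The estimate of Theorem 2 satisfies (N1) and (N2) by parts (a) and (b) of that theorem. □

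**A.5. Proof of the claims in the example.** Write $g(\theta)=(\theta,\theta^3)/(1+\theta^4)$. This curve is smooth and $|g_j(\theta)|\le|\theta|$. As $X$ has finite range, the smoothness, growth and moment conditions (R1), (OR2), (C2) and (MC) of [10] hold.

The component $g_1$ has the sign of $\theta$, we have $g_1'(0)=1$, and $g_2/g_1=\theta^2$ for $\theta\ne0$. Hence $g$ is injective, which is the identifiability condition (C3), and $g'$ never vanishes. Since $\psi_\theta(0,1)=0$, the latter gives (R2″) at every $\theta$.

Exchanging the values $1$ and $2$ of $X$ preserves the distribution of the sample. It turns $\ell(\theta,\gamma)$ into $\ell(1/\theta,\gamma)$ for $\theta\neq0$ and leaves $\ell(0,\gamma)$ unchanged. A unique global maximizer is therefore as likely to have $0<|\hat\theta|<1$ as to have $|\hat\theta|>1$, and each of these disjoint events has probability at most $1/2$.

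Finally, if $\hat\theta=0$, the likelihood equation for $\gamma$ gives $\hat\gamma=0$. The equation for $\theta$ then says that the value $1$ occurs equally often in the two subsamples. By the central limit theorem this has probability tending to zero. □
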